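# Sharp Limits on Relaxing the Eigenvalue Constraints of the Maximum Pseudo β-Likelihood Estimators for Multivariate Normal Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum pseudo $\beta$-likelihood estimator of a $p$-variate normal mixture is known to be consistent for its population version when the dispersion eigenvalues have ratio at most a fixed $c$ and are at least a fixed $c_1$. We determine how fast $c\to\infty$ and $c_1\to0$ can be allowed as the sample size $n$ grows. Fix $p$ and $0<\beta<1$, and suppose that $k\ge2$ components give a strictly larger population objective than $k-1$. Then consistency is lost when $\min(c,1/c_1)$ reaches the order $n^{2/(p\beta)}$. If $1/(1-\beta)$ is not an integer, the transition is sharp. We find its constant, which involves the integer $\lfloor 1/(1-\beta)\rfloor$. If $1/(1-\beta)$ is an integer and the lower bound $c_1$ is the more restrictive constraint, there is instead a window of constants. In this window, the probability that the estimator is near its target has a limit strictly between 0 and 1, given by a Poisson process. For $\beta>1$, the estimator degenerates however slowly both constraints are removed.

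## 1 Introduction

Normal mixtures are the standard model for data drawn from several unobserved groups. A $p$-dimensional multivariate normal (MVN) mixture with $k$ components has the density
$$f_\theta(x)=\sum_{j=1}^k\pi_j\,\phi_p(x,\mu_j,\Sigma_j),$$
where the weights $\pi_j\ge0$ sum to one and $\phi_p(\cdot,\mu,\Sigma)$ is the normal density with mean $\mu$ and positive definite dispersion matrix $\Sigma$.

The likelihood of this model is unbounded, because a component can shrink onto an observation (Day (1969) [6]). The usual remedy is to constrain the dispersions. A fixed constraint may exclude the parameter of interest, so one would like to remove it gradually as $n$ grows. Hathaway (1985) [9] asked how fast this can be done. For univariate maximum likelihood, Tanaka and Takemura (2006) [13] and Tanaka (2009) [12] showed that a lower bound $\exp(-n^d)$, $0<d<1$, on the scales or on their ratios preserves consistency.

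Chakraborty et al. (2022) [4] proposed the maximum pseudo $\beta$-likelihood estimator (MPLE$_\beta$). It combines the density power divergence of Basu et al. (1998) [2] with the hard assignments and eigenvalue constraint of García-Escudero et al. (2008) [8]. Its existence and consistency are studied in Chakraborty et al. (2022) [5], under a fixed eigenvalue ratio bound, a fixed lower bound on the eigenvalues, and a condition on the largest true weight. We know of no published result for the MPLE$_\beta$ with varying constraints.

This article answers Hathaway's question for the MPLE$_\beta$, with matching positive and negative results. For $0<\beta<1$, the population problem needs neither the constraints nor the condition on the weights. The sample problem, however, tolerates only polynomial relaxation. Past the threshold, the estimator takes a component away from the bulk of the data and places it on a few observations that happen to be very close together. The size of such a group jumps at $\beta=1/2,\,2/3,\,3/4,\dots$, and the threshold jumps with it.

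Several ingredients come from earlier work. The effect of a point mass on the normal density power divergence appears in [2], and boundedness of the univariate mixture $\beta$-likelihood is studied by Fujisawa and Eguchi (2006) [7]. Counting tight groups of sample points is classical (Silverman and Brown (1978) [11], Penrose (2003) [10]). The device of passing to subsequences and renormalizing the weights is used in [8] and [5].

Section 2 describes the estimator. Section 3 states and proves the results, and Section 4 gives examples. Section 5 contains concluding remarks. The supporting lemmas are proved in the Appendix.

## 2 Maximum Pseudo β-Likelihood Estimation

Let $X_1,\dots,X_n$ be a random sample from a finite MVN mixture $F$ with density $f$, and let $F_n$ be the empirical distribution. The dimension $p$, the tuning parameter $\beta>0$ and the number $k\ge2$ of fitted components are fixed. Put
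$$q=\frac{p\beta}{2},\qquad a=\frac{\beta}{(1+\beta)^{1+p/2}}\in(0,1),\qquad \kappa=\frac{(2\pi)^{-q}}{\beta},\qquad b=(1-a)\kappa .$$
The number $a$ is the constant in the weight condition of [5]. For a component $(\mu,\Sigma)$, write
$$h=\kappa|\Sigma|^{-\beta/2},\qquad w(x)=w(x,\mu,\Sigma)=\exp\Big\{-\frac\beta2(x-\mu)'\Sigma^{-1}(x-\mu)\Big\},\qquad H=h\int w\,dF .$$
Then $\phi_p^\beta/\beta=hw$ and $(1+\beta)^{-1}\int\phi_p^{1+\beta}=ah$.

The cell $C_j$ consists of the points $x$ at which $\pi_j\phi_p(x,\mu_j,\Sigma_j)$ is largest among the components. Ties go to the smallest index, so that the cells form a partition. The pseudo $\beta$-likelihood of $\theta$ under a distribution $P$ is
$$L_\beta(\theta,P)=\sum_j\ell_j,\qquad \ell_j=\int_{C_j}\big[\log\pi_j+h_j(w_j-a)\big]\,dP, \tag{1}$$
where an empty cell contributes zero.

Let $M(\theta)$ and $m(\theta)$ be the largest and smallest eigenvalues among the dispersion matrices. We use the two constraints of [4, 5], with constants depending on $n$.

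- **Eigenvalue Ratio (ER) Constraint:** $M(\theta)/m(\theta)\le c_n$, where $c_n\to\infty$.
- **Non-singularity (NS) Constraint:** $m(\theta)\ge c_{1n}$, where $c_{1n}\to0$.

We allow $c_n=\infty$ or $c_{1n}=0$, meaning that the constraint is absent. We assume that
$$u_n=\frac{c_n^{\,q}}{n}\to u\in[0,\infty],\qquad v_n=\frac{c_{1n}^{-q}}{n}\to v\in[0,\infty]. \tag{2}$$
Let $\Theta^{(n)}$ be the constrained parameter space, and let $S_n$ be the supremum of $L_\beta(\cdot,F_n)$ over it. Since this objective is discontinuous, we fix any positive sequence $\eta_n\to0$ and study
$$\hat\Theta_n=\{\theta\in\Theta^{(n)}:L_\beta(\theta,F_n)\ge S_n-\eta_n\}.$$
This set contains every exact maximizer. It is empty precisely when $S_n=\infty$.

Let $\Theta_l$ be the set of unconstrained parameters with $l$ distinct components and positive weights. Put
$$V_l=\sup\{L_\beta(\theta,F):\theta\in\Theta_1\cup\dots\cup\Theta_l\},$$
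and let $\mathcal T$ be the set of parameters attaining $V_k$. Allowing repeated components or zero weights would not change $V_l$, because deleting components with empty cells and renormalizing cannot decrease (1). When needed, we extend a parameter to $k$ components by adding copies of weight zero.

The distance between two parameters is the Prokhorov distance between their mixing measures $\sum_j\pi_j\delta_{(\mu_j,\Sigma_j)}$. Convergence to a point of $\Theta_k$ is thus ordinary convergence up to labels. We use the following terms.

- The MPLE$_\beta$ is **consistent** if, for each $\varepsilon>0$, with probability tending to one $\hat\Theta_n$ is nonempty and all its members are within $\varepsilon$ of $\mathcal T$.
- It **collapses** if, for some constant $K$, with probability tending to one every member of $\hat\Theta_n$, if there is any, has $m(\theta)\le Kn^{-1/q}$.

Probabilities are inner probabilities where necessary. The letter $K$ denotes constants that may change from line to line.

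## 3 Theoretical Results

Some of our results require that the population fit use all its components.

**Assumption 1.** $V_{k-1}<V_k$.

For $0<\beta<1$, this is weaker than uniqueness of the unconstrained population maximizer up to labels. Indeed, if it fails, Theorem 3.1 gives a maximizer with an arbitrary component of weight zero. Section 4 verifies the assumption in an example.

We first treat existence, for the population and then for the sample.

**Theorem 3.1 (Population Existence).**

1. *If $0<\beta<1$, then $V_1,\dots,V_k$ are finite and attained, and $\mathcal T$ is compact.*
2. *If $\beta>1$, then $V_k=\infty$. For any $c_n\to\infty$, $c_{1n}\to0$ and $\varepsilon>0$, with probability tending to one every member of $\hat\Theta_n$ has $m(\theta)<\varepsilon$.*

*Proof.* For part 1, apply Lemma A.4 with $P_n=F$ to a sequence along which $L_\beta\to V_k$. It gives $\theta^*$ with $V_k\le L_\beta(\theta^*,F)$. Equality must hold, so a subsequence converges to $\theta^*\in\mathcal T$. This proves attainment and compactness. The same argument applies to each $V_l$.

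For part 2, take the components $(0,I)$ and $(0,sI)$, with $s\le1/4$ and $\pi_2/\pi_1=s^{p/2}a^{-1/(2\beta)}$. Then
$$C_2=\{x:(s^{-1}-1)\|x\|^2<\beta^{-1}\log(1/a)\}.$$
This cell has probability of order $s^{p/2}$, and $w_2\ge a^{2/3}$ on it. As $s\to0$, the term $\ell_1$ stays bounded, while $\ell_2$ grows like $s^{p(1-\beta)/2}\to\infty$. Each of these parameters is eventually feasible, so $S_n\to\infty$ in probability. The last assertion follows from $L_\beta(\theta,F_n)\le\kappa m(\theta)^{-q}$. ∎

Under Assumption 1 and for $\beta<1$, $\mathcal T$ is therefore a compact subset of $\Theta_k$. It coincides with the target in [5] once the fixed constraints there are loose enough. Moreover, $m(\theta)$ is bounded away from zero near $\mathcal T$, so collapse rules out consistency.

**Theorem 3.2 (Sample Existence).** *Drop the NS constraint and impose the ER constraint with a finite constant $c$. Let the $n\ge k$ observations be distinct, and put*
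$$\Delta=(k-1)(1-a)c^q+1-a(n-k+1).$$

1. *If $\Delta<0$, the empirical objective is bounded above.*
2. *Suppose that $\Delta>0$ and that some $k$ observations $Y_1,\dots,Y_k$ satisfy $\|X_i-Y_k\|^2<c\|X_i-Y_j\|^2$ for all $j<k$ and all other observations $X_i$. Then the empirical objective is unbounded above. For $k=2$ and $c>4$, such observations always exist.*
3. *Let $0<\beta<1$ and $c_{1n}=0$, and put $u_0=a/\{(k-1)(1-a)\}$. With probability tending to one, $S_n<\infty$ if $u<u_0$, and $S_n=\infty$ if $u>u_0$.*

*Proof.* Since $L_\beta\le\kappa c^qM^{-q}$, only the case $M\to0$ matters in part 1. The observations are distinct, so in this case $\sum_iw_j(X_i)\le1+o(1)$ uniformly in the parameters. Let $n_j=nF_n(C_j)$ and $t_j=h_jM^q/\kappa\in[1,c^q]$. Then
$$\frac{nM^q}{\kappa}L_\beta(\theta,F_n)\le\sum_{j:\,n_j\ge1}t_j(1-an_j)+o(1).$$
If $\Delta<0$, then $an>k$, so $an_j>1$ for some $j$. Writing $t_j=1+(t_j-1)$, we bound the sum by
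$$k-an+(k-1)(c^q-1)(1-a)=\Delta .$$
Hence $L_\beta\to-\infty$ as $M\to0$.

For part 2, take equal weights, $\mu_j=Y_j$, $\Sigma_j=sI$ for $j<k$, and $\Sigma_k=csI$. For small $s$, each $Y_j$ lies in $C_j$ and all other observations lie in $C_k$. Therefore $n(cs)^qL_\beta/\kappa\to\Delta>0$ as $s\to0$. If $k=2$, take for $Y_2$ a nearest neighbour of $Y_1$. Then $\|X_i-Y_2\|\le2\|X_i-Y_1\|$ for all other observations.

For part 3, the case $u<u_0$ follows from part 1. If $u>u_0$, we may take $c_n$ finite and set $Y_j=X_j$. The condition in part 2 can fail only if another observation lies within $\|X_j-X_k\|/(\sqrt{c_n}-1)$ of some $X_j$ with $j<k$. Given $X_1,\dots,X_k$, this has probability $O(nc_n^{-p/2})=O(n^{1-1/\beta})\to0$. ∎

We now turn to consistency, with $0<\beta<1$ from here on. Define
$$r=\Big\lfloor\frac1{1-\beta}\Big\rfloor,\qquad r_-=\Big\lceil\frac1{1-\beta}\Big\rceil-1 .$$
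These positive integers are equal unless $1/(1-\beta)$ is an integer, in which case $r_-=r-1$. For $\theta\in\Theta_l$ with $1\le l\le k$, put
$$G(\theta)=b\min\{v,\;uM(\theta)^{-q}\},\qquad \Lambda_t(\theta)=L_\beta(\theta,F)+t\,(k-l)\,G(\theta), \tag{3}$$
with $0\cdot\infty=0$. Here $G(\theta)$ is the limiting gain from one observation at the centre of the narrowest component that may be added to $\theta$. Under Assumption 1, define
$$\tau(u,v)=\max_{1\le l<k}\ \sup_{\theta\in\Theta_l}\ \frac{(k-l)\,G(\theta)}{V_k-L_\beta(\theta,F)} . \tag{4}$$
We shall also use the condition
$$v<\infty\quad\text{or}\quad r(k-1)(1-a)u<a, \tag{5}$$
which prevents all the components from shrinking together.

**Theorem 3.3 (Consistency Threshold).** *Let $0<\beta<1$.*

1. *If $\min(u,v)=0$, that is, if $\min(c_n,1/c_{1n})=o(n^{2/(p\beta)})$, the MPLE$_\beta$ is consistent.*
2. *Under Assumption 1, it is consistent if $r\,\tau(u,v)<1$.*
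3. *Under Assumption 1, it collapses if $r_-\,\tau(u,v)>1$.*

*Proof.* Lemma A.2 provides events $\Omega_n$ whose probabilities tend to one. It suffices to argue deterministically along an arbitrary sequence of samples from these events, and along any subsequence.

In parts 1 and 2, condition (5) holds. This is immediate in part 1. In part 2 with $v=\infty$, insert the single component $(0,tI)$ in (4) and let $t\to0$. As $H$ is bounded (Lemma A.1), this gives
$$\tau(u,\infty)\ge(k-1)(1-a)u/a, \tag{6}$$
which implies (5).

In both parts, $\Lambda_r\le V_k$, with equality only on $\mathcal T$. In part 1 this holds because $G=0$. In part 2 it holds because (4) gives $\Lambda_r<V_k$ on $\Theta_l$ for $l<k$.

By Lemma A.5, $S_n$ is eventually finite, and by Lemma A.6, $\liminf S_n\ge V_k$. Let $\theta_n\in\hat\Theta_n$. Lemma A.5 gives a subsequence and a parameter $\theta^*$ with
$$V_k\le\lim L_\beta(\theta_n,F_n)\le\Lambda_r(\theta^*)\le V_k .$$
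Equality holds throughout. Hence $\theta^*\in\mathcal T$ and, by the same lemma, $\theta_n\to\theta^*$ along this subsequence. This proves parts 1 and 2.

In part 3, some $\theta$ has $\Lambda_{r_-}(\theta)>V_k$, so Lemma A.6 gives $\liminf S_n>V_k$. If collapse failed, we could choose a subsequence of samples from $\Omega_n$ and members $\theta_n\in\hat\Theta_n$ with $m(\theta_n)^{-q}/n\to0$. Lemma A.4 with $g=0$ would then give $\lim L_\beta(\theta_n,F_n)\le V_k$ along a further subsequence, a contradiction. ∎

When one constraint dominates, the threshold simplifies. We have $\tau(\infty,v)=v/v^*$ and $\tau(u,\infty)=u/u^*$, where
$$v^*=\min_{1\le l<k}\frac{V_k-V_l}{(k-l)b},\qquad u^*=\min_{1\le l<k}\ \inf_{\theta\in\Theta_l}\frac{M(\theta)^q\{V_k-L_\beta(\theta,F)\}}{(k-l)b}. \tag{7}$$
Both constants are finite and positive under Assumption 1. For $u^*$, positivity follows from the bound
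$$V_k-L_\beta(\theta,F)\ge\max\{V_k-V_{k-1},\ a\kappa M(\theta)^{-q}-K\}.$$
Thus, when $1/(1-\beta)$ is not an integer, the critical sequence for each constraint used alone is
$$c_n=\Big(\frac{u^*n}{r}\Big)^{2/(p\beta)}\qquad\text{or}\qquad c_{1n}=\Big(\frac{r}{v^*n}\Big)^{2/(p\beta)} .$$

By (6), $u^*\le u_0$. Consequently, for $1/2<\beta<1$ and without the NS constraint, there is always a range of $u$ in which the objective is bounded but the estimator is inconsistent.

The next theorem identifies the limit on both sides of the threshold.

**Theorem 3.4 (Limit of the Estimator).** *Let $0<\beta<1$ with $1/(1-\beta)$ not an integer, and assume (5). Then $\Lambda_r$ attains its maximum on $\Theta_1\cup\dots\cup\Theta_k$, and $S_n\to\max\Lambda_r$ in probability. For each $\varepsilon>0$, with probability tending to one every member of $\hat\Theta_n$ is within $\varepsilon$ of a maximizer of $\Lambda_r$.*

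*Proof.* Take samples from $\Omega_n$. By Lemma A.5, $S_n$ is eventually finite. Since $r=r_-$, Lemmas A.5 and A.6 show that any $\theta_n\in\hat\Theta_n$ has a subsequence with
$$\sup\Lambda_r\le\lim L_\beta(\theta_n,F_n)\le\Lambda_r(\theta^*)$$
for some $\theta^*$. Equality must hold, so $\theta^*$ maximizes $\Lambda_r$ and the subsequence converges to it. ∎

For example, if $u=\infty$ and $0<v<\infty$, the number $l$ of components that retain positive weight maximizes $V_l+r(k-l)bv$. For large $v$, only one remains.

When $1/(1-\beta)$ is an integer, Theorem 3.3 leaves a gap. We now show that the outcome in this gap is random in the limit, at least when $u=\infty$. For $y_1,\dots,y_r\in\mathbb R^p$, define
$$\psi(y_1,\dots,y_r)=\frac1{1-a}\ \sup_{\mu,\;A\succeq I}\ |A|^{-\beta/2}\sum_{i=1}^r\{w(y_i,\mu,A)-a\}_+ .$$
For Borel sets $B\subset(r-1,r]$, put
$$\nu(B)=\frac{\int f^r}{r!\,v^r}\ \mathrm{Leb}\{(y_2,\dots,y_r):\psi(0,y_2,\dots,y_r)\in B\}.$$
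The proof below shows that $\nu$ is finite. Let $\xi_1\ge\xi_2\ge\cdots$ be the points of a Poisson process with intensity $\nu$, followed by infinitely many copies of $r-1$. Put
$$W=\max_{1\le s<k}\{V_{k-s}+bv(\xi_1+\dots+\xi_s)\}.$$

**Theorem 3.5 (Critical Window).** *Let $\beta=1-1/r$ for an integer $r\ge2$, and let Assumption 1 hold. Suppose that $u=\infty$ and $v^*/r<v<v^*/(r-1)$. Then, for every sufficiently small $\varepsilon>0$,*
$$P\big(\text{every member of }\hat\Theta_n\text{ is within }\varepsilon\text{ of }\mathcal T\big)\longrightarrow P(W<V_k)\in(0,1).$$

*Proof.* **Step 1: the limit law.** The function $\psi$ is continuous, symmetric and translation invariant, and it takes its maximum value $r$ at the origin. For the expression defining $\psi$ to exceed $r-1$, all $r$ summands must be positive and $|A|^{\beta/2}<r/(r-1)$. So, whenever $\psi>r-1$, the points have bounded diameter, and the supremum is attained with $I\preceq A\preceq KI$ and with $\mu$ within a bounded distance of the points. Hence $\nu$ is finite. By continuity, it charges every interval $(r-\delta,r]$.

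Shrinking the points and the optimal $\mu$ by a common factor strictly increases such a value, unless the points coincide. Each level set of $\psi(0,\cdot)$ above $r-1$ therefore meets each ray from the origin at most once, so $\nu$ has no atoms.

If the Poisson process is empty, then $W<V_k$, because $(r-1)v<v^*$. Given that it is nonempty, each sum $\xi_1+\dots+\xi_s$ has no atoms. If it has $k$ points close enough to $r$, then $W>V_k$, because $rv>v^*$. It follows that $P(W=V_k)=0$ and $0<P(W<V_k)<1$.

**Step 2: Poisson approximation.** Put $s_n=c_{1n}$ and $z_n=s_n^{p/2}$. Since $qr=p(r-1)/2$, we have $n^rz_n^{r-1}\to v^{-r}$ and $nz_n\to0$. Define the score of a set of $r$ observations as the value of $\psi$ at these observations divided by $\sqrt{s_n}$. The expected number of scores in $B\subset(r-1,r]$ is
$$\binom nr z_n^{r-1}\iint 1\{\psi(0,y_2,\dots,y_r)\in B\}\,f(x)\prod_{i=2}^rf(x+\sqrt{s_n}\,y_i)\,dx\,dy,$$
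which tends to $\nu(B)$ by dominated convergence.

We use Theorem 2 of Arratia et al. (1989) [1]. Suppose that each indicator $I_\alpha$ in a finite family is independent of the collection of indicators outside a neighbourhood $N_\alpha\ni\alpha$. Then the family is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means, where
$$b_1=\sum_\alpha\sum_{\alpha'\in N_\alpha}EI_\alpha\,EI_{\alpha'},\qquad b_2=\sum_\alpha\sum_{\alpha'\in N_\alpha\setminus\{\alpha\}}E(I_\alpha I_{\alpha'}).$$
Apply this to the indicators that a given $r$-set has its score in one of finitely many disjoint subintervals of $(r-1,r]$, with intersecting $r$-sets as neighbours. Then $b_1=O(1/n)$ and
$$b_2=O\Big(\sum_{t=r+1}^{2r-1}n^tz_n^{t-1}\Big)=O(nz_n)\to0 .$$
Let $\xi_{n1}\ge\xi_{n2}\ge\cdots$ be the scores above $r-1$, followed by copies of $r-1$. Define $W_n$ from them as $W$ was defined. We conclude that $W_n\to W$ in distribution.

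**Step 3: the estimator.** Take samples from $\Omega_n$ along a subsequence on which $\xi_{n1},\dots,\xi_{nk}$ converge, and let $W_\infty=\lim W_n$.

Suppose first that $W_\infty>V_k$, and let $s$ attain the maximum defining $W_\infty$. Start from a parameter attaining $V_{k-s}$. For each $i\le s$ with $\xi_{ni}>r-1$, add the component, rescaled by $\sqrt{s_n}$, that attains this score. By Lemma A.2(c), the distances between the corresponding $r$-sets, divided by $\sqrt{s_n}$, tend to infinity.

For each remaining $i\le s$, add a component with dispersion $s_nI$ on one of the groups of $r-1$ observations in Lemma A.2(d). There are $2k$ cubes, so we can use distinct cubes that are away from the components already added. The resulting parameter is feasible because $u=\infty$. Lemma A.6(a) gives $\liminf S_n\ge W_\infty>V_k$. As in the proof of Theorem 3.3(3), all members of $\hat\Theta_n$ then have $m(\theta)\to0$, and they leave a fixed neighbourhood of $\mathcal T$.

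Suppose next that $W_\infty<V_k$. Apply Lemma A.4 to $\theta_n\in\hat\Theta_n$, and consider $j\notin J$. By Lemma A.3 and the proof of Lemma A.4, either $\ell_j\le o(1)$ or $C_j\cap\{w_j>a\}$ contains at most $r$ observations. If it contains fewer than $r$, then $\ell_j\le bv_n(r-1)$. If it contains exactly $r$, then $\ell_j$ is at most $bv_n$ times their score.

The cells are disjoint, so no $r$-set is used twice. Thus $|J|<k$ would give $\lim L_\beta(\theta_n,F_n)\le W_\infty<V_k$, contrary to Lemma A.6(b). Hence $|J|=k$, and the equality case of Lemma A.4 gives convergence to a point of $\mathcal T$.

For every $\delta>0$, the probability in the theorem therefore lies between $P(W_n<V_k-\delta)-o(1)$ and $P(W_n\le V_k+\delta)+o(1)$. Steps 1 and 2 complete the proof. ∎

## 4 Examples

We first give a family in which $u^*$ has a closed form. Let $k=2$, let $e$ be a unit vector, and take
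$$F=\tfrac12N(-e,\sigma^2I)+\tfrac12N(e,\sigma^2I).$$
Suppose that
$$(1+\beta)^{1+p/2}(1-\beta)^{p(1-\beta)/2}<2. \tag{8}$$
We claim that, for all small $\sigma$, Assumption 1 holds and $u^*=u_0=a/(1-a)$.

Evaluating (1) at the true parameter gives
$$\liminf_{\sigma\to0}\sigma^{2q}V_2\ge\kappa(1+\beta)^{-1-p/2}.$$
Let $H_0$ denote $H$ for a standard normal population. Hölder's inequality gives $H_0\le\kappa(1-\beta)^{p(1-\beta)/2}$. A change of variables gives
$$\sigma^{2q}H(\mu,\Sigma)=\tfrac12H_0\Big(\frac{\mu-e}\sigma,\frac\Sigma{\sigma^2}\Big)+\tfrac12H_0\Big(\frac{\mu+e}\sigma,\frac\Sigma{\sigma^2}\Big).$$
As $\sigma\to0$, the two arguments cannot both remain in a compact set. By Lemma A.1,
$$\limsup_{\sigma\to0}\ \sigma^{2q}\sup H\le\tfrac12\kappa(1-\beta)^{p(1-\beta)/2}.$$
Thus (8) implies $V_2>\sup H\ge V_1$ for small $\sigma$. Every $\theta\in\Theta_1$ then satisfies
$$V_2-L_\beta(\theta,F)=V_2-H+ah\ge a\kappa M(\theta)^{-q}.$$
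Together with (6) and (7), this proves the claim.

### 4.1 Univariate Case

Take $p=1$ and $\beta=0.6$ in this family. Then (8) holds, $r=2$, and $u_0\approx0.421$. Drop the NS constraint and let $c_n^{0.3}/n\to u$. With probability tending to one, the behaviour is as follows.

| Range of $u$ | Empirical objective | Estimator |
|---|---|---|
| $u<u_0/2$ | bounded above | consistent |
| $u_0/2<u<u_0$ | bounded above | collapses |
| $u>u_0$ | unbounded above | does not exist |

The value $\beta=1/2$, used for the univariate data in [5], falls under Theorem 3.5, and (8) again holds. In the same family, drop the ER constraint and take $c_{1n}=(vn)^{-4}$ with $v^*/2<v<v^*$. The probability of estimating the target correctly tends to
$$\exp\Big[-\frac{\int f^2}{2v^2}\ \mathrm{Leb}\{y:\psi(0,y)>v^*/v\}\Big].$$

### 4.2 Multivariate Case

For $p=5$ and $\beta=0.3$, condition (8) holds and $r=1$. In the family above without the NS constraint, consistency and boundedness fail at the same point, $u_0\approx0.136$.

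These are the values of $p$ and $\beta$ used for the Thyroid Gland Data in [5], where $n=215$ and $k=3$. Give one component weight zero and apply Theorem 3.2(2) to the other two. Repeated observations would only increase the limit in its proof. Since $a\approx0.1198$, the objective without the NS constraint is unbounded for every $c\ge86$.

The dispersion estimates reported in [5] have diagonal entries $386.56$ and $0.057$, so any $c$ admitting them exceeds $6000$. For such $c$, that fit cannot be a global maximizer once $c_1$ is small enough. We make no claim about the particular $c_1$ used in that analysis.

## 5 Concluding Remarks

For $0<\beta<1$ and under Assumption 1, the constraints in the consistency theorem of [5] can be relaxed up to the order $n^{2/(p\beta)}$ and no further. When $1/(1-\beta)$ is not an integer, the exact boundary is $r\,\tau(u,v)=1$. Either constraint alone suffices below its own threshold, and no lower bound on the largest true weight is imposed.

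We have not treated $\beta=1$, sequences lying exactly on a threshold, or the limit law inside the critical window when $u<\infty$. Our results concern global maximization of the objective, and not the local solutions that an iterative algorithm may return.

## Appendix A Required Lemmas

Throughout, $0<\beta<1$. A sequence of components *escapes* if it leaves every compact set of pairs $(\mu,\Sigma)$ with $\Sigma$ positive definite.

**Lemma A.1.** *We have $H\le\|f\|_\infty^\beta/\beta$. Along an escaping sequence, $\phi_p(\cdot,\mu,\Sigma)\to0$ in $F$-probability and $H\to0$.*

*Proof.* Since $\int\phi_p\,dF\le\|f\|_\infty$, the functions $\phi_p^\beta$ are bounded in $L^{1/\beta}(F)$. This gives the bound on $H$ and, because $\beta<1$, uniform integrability. It remains to prove convergence in probability, for which we may pass to subsequences.

Suppose that the largest eigenvalue tends to infinity, or that it stays bounded while $\|\mu\|\to\infty$. Then the integral of $\phi_p$ over each fixed ball tends to zero, which suffices.

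Otherwise the smallest eigenvalue $\lambda$ tends to zero. Consider the slab of half-width $\delta$ through $\mu$, perpendicular to the corresponding eigenvector. It has $F$-probability at most $K\delta$. Outside it, $\phi_p\le(2\pi\lambda)^{-p/2}e^{-\delta^2/(2\lambda)}\to0$. ∎

**Lemma A.2.** *Fix $2k$ disjoint closed unit cubes, and put $\delta_n=n^{-1/(2q)}(\log n)^{5/\beta}$. There are events $\Omega_n$ with $P(\Omega_n)\to1$ on which the following hold.*

*(a) Uniformly over parameters with at most $k$ components, $|F_n(C_j)-F(C_j)|$ and $|\int_{C_j}w_j\,d(F_n-F)|$ are at most $K\sqrt{\log n/n}$.*

*(b) $F_n(E)\le2F(E)+K\log n/n$ for every ellipsoid $E$.*

*(c) All observations have norm at most $\log n$, and no $r+1$ of them form a set of diameter at most $\delta_n$.*

*(d) Each cube contains $r_-$ observations forming a set of diameter at most $n^{-1/(2q)}/\log n$.*

*Proof.* We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al. (2005) [3], Theorem 5.1). For a VC class of sets, they give, with probability tending to one and simultaneously for all sets $B$ in the class,
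$$|F_n(B)-F(B)|\le K\sqrt{\max\{F_n(B),F(B)\}\log n/n}.$$
Ellipsoids and the sets $C_j\cap\{w_j>t\}$ are defined by boundedly many quadratic inequalities, so they form a VC class. This gives (b) and, after integration over $t\in[0,1]$, also (a).

The first part of (c) follows from normal tail bounds. The expected number of sets violating the second part is at most $Kn^{r+1}\delta_n^{pr}$. Up to a power of $\log n$, this equals $n^{\{1-(r+1)(1-\beta)\}/\beta}$, and the exponent is negative.

For (d), divide each cube into subcubes of the required diameter and of volume $z\asymp n^{-1/\beta}(\log n)^{-p}$. Use only the first $N$ observations, where $N$ is an independent Poisson variable with mean $n/2$. Note that $P(N\le n)\to1$. The subcube counts are independent Poisson variables with means of order $nz\to0$. The probability that none of them in a given cube reaches $r_-$ is at most $\exp(-n^{r_-}z^{r_--1}/K)$. This tends to zero because $r_-(1-\beta)<1$. ∎

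In the remaining lemmas, $F_n$ comes from an arbitrary sequence of samples in $\Omega_n$, and all limits are deterministic.

**Lemma A.3.** *Put $g_n=b\,m(\theta)^{-q}/n$. For all large $n$, every parameter $\theta$ and every $j$, either $\{w_j>a\}$ contains at most $r$ observations, or*
$$\ell_j\le K\{H_j+(1+g_n)/\log n\}.$$
*In both cases,*
$$\ell_j\le rg_n+K(H_j+1/\log n). \tag{9}$$

*Proof.* Let $E=\{w_j>a\}$, so that $\ell_j\le(1-a)h_jF_n(E)$. Let $\lambda$ and $\bar\lambda$ be the smallest and largest eigenvalues of $\Sigma_j$.

Suppose that $\lambda^{-q}\ge n/(\log n)^2$ and $\bar\lambda\le\lambda(\log n)^{4/\beta}$. Then $E$ has diameter at most $K\bar\lambda^{1/2}\le\delta_n$. By Lemma A.2(c), it contains at most $r$ observations, and hence $\ell_j\le rg_n$.

Otherwise, the inequality $h_j\le\kappa\lambda^{-q}(\lambda/\bar\lambda)^{\beta/2}$ gives $h_j/n\le K(1+g_n)/(\log n)^2$. Also $h_jF(E)\le H_j/a$. Lemma A.2(b) now gives the second alternative, which implies (9) for large $n$. ∎

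**Lemma A.4.** *Let $\theta_n$ be any $k$-component parameters. Either let $P_n=F_n$ and $g_n=b\,m(\theta_n)^{-q}/n$, or let $P_n=F$ and $g_n=0$. Suppose that $g_n$ is bounded and $L_\beta(\theta_n,P_n)$ is bounded below.*

*Then, along a subsequence, $g_n\to g$, $M(\theta_n)\to M_\infty\in(0,\infty]$, and each $\ell_j$ converges. Moreover, there are a nonempty set $J\subset\{1,\dots,k\}$ and a parameter $\theta^*\in\Theta_l$, with $l\le|J|$ and $M(\theta^*)\le M_\infty$, such that*
$$\lim\ell_j\le rg\quad(j\notin J),\qquad\qquad \lim\sum_{j\in J}\ell_j\le L_\beta(\theta^*,F).$$
*Equality in the last inequality implies $\theta_n\to\theta^*$.*

*Proof.* Inequality (9) also holds when $P_n=F$, since then $\ell_j\le H_j$. So each $\ell_j$ is bounded above and, by the hypothesis on their sum, bounded below.

Pass to a subsequence on which $g_n$, $M(\theta_n)$, $\ell_j$, $h_j$, $\pi_j$ and $P_n(C_j)$ have limits, allowing infinite limits for $M(\theta_n)$ and $h_j$. We may also assume that each component either converges or escapes. Let $J=\{j:\lim P_n(C_j)>0\}$.

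Let $j\notin J$. If $h_j$ is bounded, then $\ell_j\le h_jP_n(C_j)\to0$. Otherwise the component escapes, so $H_j\to0$, and (9) gives $\lim\ell_j\le rg$.

Let $j\in J$. By Lemma A.2(a),
$$\ell_j\le P_n(C_j)\log\pi_j+H_j+h_j\{o(1)-aP_n(C_j)\}. \tag{10}$$
Hence $h_j$ is bounded and $\pi_j$ is bounded away from zero. Since $h_j\ge\kappa M(\theta_n)^{-q}$, we obtain $M_\infty>0$. There are now two cases.

*Case 1: every component in $J$ escapes.* Lemma A.1 and (10) give $\lim\sum_J\ell_j\le-a\kappa M_\infty^{-q}$. If $M_\infty<\infty$, let $\theta^*$ be the single component $(0,M_\infty I)$. Its objective is strictly larger than this bound, because its $H$ is positive. If $M_\infty=\infty$, take $(0,tI)$ with $t$ so large that $\int w\,dF>a$. Its objective is positive. In either situation the required inequality is strict.

*Case 2: some component in $J$ converges.* Its weighted density converges pointwise to a positive function. By Lemma A.1, the cell of every escaping component has probability tending to zero. So all components in $J$ converge.

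Two of these with the same limit have the same limiting weight, since otherwise the cell of the lighter one would have probability tending to zero. Keep one representative of each limit, and let $\rho\in(0,1]$ be the sum of their limiting weights. Dividing these weights by $\rho$ defines $\theta^*$.

For almost every $x$, exactly one weighted density of $\theta^*$ is largest. For large $n$, such an $x$ is assigned either to a component in $J$ with that limit or to a component outside $J$. The cells outside $J$ have total probability tending to zero. Lemma A.2(a) and bounded convergence therefore give
$$\lim\sum_{j\in J}\ell_j=L_\beta(\theta^*,F)+\log\rho .$$
If $\rho=1$, the representatives carry all the weight in the limit, and $\theta_n\to\theta^*$. ∎

**Lemma A.5.** *Assume (5). Let $\theta_n\in\Theta^{(n)}$ have $L_\beta(\theta_n,F_n)$ bounded below. Then there are a subsequence and $\theta^*\in\Theta_1\cup\dots\cup\Theta_k$ such that*
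$$\lim L_\beta(\theta_n,F_n)\le\Lambda_r(\theta^*)<\infty,$$
*and equality implies $\theta_n\to\theta^*$. In particular, $\limsup S_n<\infty$.*

*Proof.* The constraints give
$$g_n\le b\min\{v_n,\;u_nM(\theta_n)^{-q}\}. \tag{11}$$
Suppose that $g_n\to\infty$ along a subsequence. Then $v=\infty$, the second alternative of (5) holds, and $M(\theta_n)\to0$. Pass to a further subsequence and define $J$ as in Lemma A.4. For $j\in J$, use (10) and $h_j\ge\kappa M(\theta_n)^{-q}$. For the at most $k-1$ other components, use (9) and (11). This gives
$$L_\beta(\theta_n,F_n)\le\kappa M(\theta_n)^{-q}\{r(k-1)(1-a)u-a+o(1)\}\to-\infty,$$
a contradiction.

So $g_n$ is bounded and Lemma A.4 applies. Since $M(\theta^*)\le M_\infty$, (11) gives $g\le G(\theta^*)$, which is finite by (5). Adding the bounds of Lemma A.4 and using $k-|J|\le k-l$ proves the inequality and its equality case. No feasible sequence can therefore have $L_\beta(\theta_n,F_n)\to\infty$, which proves the last assertion. ∎

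**Lemma A.6.** *Fix $\theta\in\Theta_l$ with $l\le k$.*

*(a) Let $s_n\asymp n^{-1/q}$. Consider at most $k-l$ further components $(y_i,s_nA_i)$, depending on $n$, such that $I\preceq A_i\preceq KI$, $\|y_i\|\le2\log n$, and $\|y_i-y_{i'}\|/\sqrt{s_n}\to\infty$ for $i\ne i'$. They can be added to $\theta$, with suitable weights, to give a parameter $\theta_n$ with*
$$L_\beta(\theta_n,F_n)=L_\beta(\theta,F)+\sum_ih_i\int(w_i-a)_+\,dF_n+o(1).$$

*(b) $\liminf S_n\ge\Lambda_{r_-}(\theta)$.*

*Proof.* (a) Let $D(x)$ be the largest weighted component density of $\theta$ at $x$. Before normalization, keep the old weights and give the $i$-th new component the weight
$$\omega_i=a^{-1/\beta}D(y_i)\,(2\pi)^{p/2}|s_nA_i|^{1/2}.$$
Its weighted density is then $D(y_i)\{w_i(x)/a\}^{1/\beta}$. We have $\omega_i\to0$ and $|\log\omega_i|=O((\log n)^2)$. Normalization leaves the cells unchanged and alters the objective by $o(1)$.

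Since $\log D$ is a maximum of finitely many fixed quadratics,
$$|\log D(x)-\log D(y_i)|\le K\{\|x-y_i\|\log n+\|x-y_i\|^2\}.$$
It follows that the $i$-th new cell, like the set $\{w_i>a\}$, lies in a ball of radius $K\sqrt{s_n}$ about $y_i$. These balls are eventually disjoint, and each contains at most $r$ observations by Lemma A.2(c).

On the $i$-th ball, $D(x)/D(y_i)\to1$ uniformly. An observation there is thus assigned to the new component if $w_i>a+o(1)$, and is not if $w_i<a-o(1)$. Since $h_i/n$ is bounded, this component contributes $h_i\int(w_i-a)_+\,dF_n+o(1)$.

The old components have bounded integrands and lose at most $kr$ observations. By Lemma A.2(a), they contribute $L_\beta(\theta,F)+o(1)$.

(b) The parameter $\theta$ is eventually feasible, which settles the cases $l=k$ and $G(\theta)=0$. Otherwise choose $0<\gamma<\min\{v,uM(\theta)^{-q}\}$ and put $s_n=(\gamma n)^{-1/q}$. Add $k-l$ components with dispersion $s_nI$, centred at observations from distinct groups in Lemma A.2(d). Both constraints hold for large $n$.

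Each group has $r_-$ observations and diameter $o(\sqrt{s_n})$, so each new component contributes at least $r_-b\gamma-o(1)$ in part (a). Letting $\gamma$ increase to $\min\{v,uM(\theta)^{-q}\}$ completes the proof. ∎
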